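# Convergence Exponents and the Limits of Aggregation for Many-to-Many Vehicle Routing in a Rectilinear Corridor

Claude

*Autonomous unpublished manuscript*

We study many-to-many vehicle routing with Manhattan distances and vehicles that hold a fixed number $Q\ge 2$ of equal loads. The $n$ customers are independent. They travel in one direction between separated square zones on a diagonal, according to an arbitrary origin-destination matrix, and their origins and destinations are uniform within zones. For every such matrix and every $Q$, we show that the expected optimal cost exceeds its asymptotic value by order $n^{1/2+1/(2k)}$, up to a factor of $\log n$. Here $k\ge2$ is a rational number determined by finitely many linear programs. Given enough zones, every integer $k\ge 2$ occurs on an open set of matrices.

We also show that a heuristic which sees only the type of each customer, among $I$ types fixed in advance, has excess cost $\Omega(nI^{-1/4})$ in this model. With at most $n$ types, no such aggregation scheme improves on $n^{3/4}$, although the optimal exponent can be arbitrarily close to $1/2$.

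(*Vehicle Routing; Dial-a-Ride; Probabilistic Analysis; Aggregation; Lower Bounds*)

## Introduction and Overview

Aggregation replaces the customers of a large routing problem by a smaller number of types. Federgruen and van Ryzin (1997) showed that solving a linear program over such types is asymptotically optimal for a broad class of problems. Their heuristic uses $o(n)$ types for $n$ customers. When a customer has $d+2$ coordinates, their Theorem 6 bounds the excess of the expected cost over its asymptotic value by $O(n^{(d+3)/(d+4)})$, both for the heuristic and for the optimum. The last of their examples is many-to-many routing, in which a customer is an origin-destination pair. With four coordinates, their exponent is $5/6$. We ask how far this exponent can be lowered, and how much of the improvement is available to aggregation.

An example shows that dimension and smoothness do not determine the answer. Place three square zones along a diagonal, measure distance in the Manhattan norm, and let a vehicle hold two customers. A customer travels from zone 1 to zone 3 with probability $x$. Otherwise the customer travels from 1 to 2 or from 2 to 3, with equal probability. One way to keep the vehicle full is to pair customers whose origins and destinations are both close, which wastes order $n^{3/4}$. Another is to let one seat carry a long trip while the other carries two short ones. This requires three close encounters instead of two, but there are many more triples to choose from. Our results show that the exponent of the optimal excess is
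$$
\tfrac58\ \text{ if } x=0,\qquad \tfrac23\ \text{ if } 0<x\le \tfrac13,\qquad \tfrac34\ \text{ if } x>\tfrac13 .
$$

We determine the exponent for every fixed capacity $Q\ge2$ and every origin-destination matrix on a one-way corridor of this kind. Infinitely many exponents occur. We also prove that aggregation into at most $n$ types, without further use of the exact locations, attains none of them below $3/4$. Our results concern the Manhattan corridor model only, and our upper and lower bounds on the optimal excess differ by a factor of $\log n$.

Probabilistic analysis of many-to-many routing goes back to Stein (1978) and Haimovich (1985), who considered uncapacitated vehicles. Treleaven et al. (2013) treated capacity one through bipartite matching. Olsen (2016) gave asymptotically optimal algorithms for the distance traveled under load with larger capacities. Gupta et al. (2010) proved a polynomial gap in the plane between routing with and without transfers. For deliveries from a depot, Bramel et al. (1992) obtained a tight convergence rate in a uniform model. None of these papers determines how the rate for many-to-many routing depends on the origin-destination matrix.

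Our upper bound assembles random origin-destination pairs into copies of a fixed graph. For a path with two edges, this is the planar matching problem of Ajtai et al. (1984). On a single grid we use the nearly perfect packings of Frankl and Rödl (1985) and Pippenger, in the form due to Kahn (1996). Such packings leave out a small constant fraction of the customers, which is far too many for our purpose. We combine the remainder with reserved customers on successively coarser grids. Covering a remainder from a reserve is an idea borrowed from iterative absorption in design theory (see Barber et al. 2020). The additional work is to keep the remainder evenly spread in the plane, which we do by a symmetry argument.

In §1 we define the model and the number $k$. In §2 we prove the lower bounds for the optimum and for aggregation. In §3 we analyze the assembly problem with discrete locations, and in §4 we extend the analysis to continuous ones. In §5 we construct the tours and obtain the rate of convergence.

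## 1. A Class of Many-to-Many Routing Problems

### 1.1. Problem Definition

Fix integers $Q\ge2$ and $Z\ge2$, and let $\|\cdot\|$ be the $l_1$ norm. The *zones* are the squares
$$
R_a=\Big[\frac{2a-1}{2Z},\frac{a}{Z}\Big]^2,\qquad a=1,\dots,Z .
$$
A move to a higher zone increases both coordinates and has length at least $1/Z$.

Let $p=(p_{ab})_{a<b}$ be a probability vector. Each of $n$ independent customers has *class* $(a,b)$ with probability $p_{ab}$. Given its class, customer $i$ has an origin $y_i$ and a destination $z_i$ that are independent and uniform on $R_a$ and $R_b$. The pair $(y_i,z_i)$ thus has a bounded density on $[0,1]^4$. Let $\ell_i=\|z_i-y_i\|$ and $\gamma=2E[\ell_1]/Q$.

A tour starts and ends empty at a fixed depot and carries at most $Q$ customers at a time. Each customer stays on one vehicle from origin to destination. A solution is a collection of tours serving all customers, and $c_n^*$ is the least total length of a solution. Throughout, $C$ and $c_0$ denote positive constants that may change from line to line. They may depend on $Q$, $Z$, $p$ and the depot, but not on $n$ or on the number of types.

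The *waste* of a solution of length $c$ is
$$
W=\frac{Qc}{2}-\sum_i\ell_i .
$$
Call a move between consecutive stops a *leg*. Its forward length $l^+$ is the total increase of the two coordinates, its backward length $l^-$ is their total decrease, and its load $q$ is the number of customers on board. Tours are closed, so the forward lengths sum to $c/2$. Also, $\ell_i$ is the sum of $l^+-l^-$ over the legs ridden by customer $i$. Hence
$$
W=\sum_{\text{legs}}\big[(Q-q)\,l^+ + q\,l^-\big]\ \ge 0. \tag{1}
$$
We call $E[c]-n\gamma=2E[W]/Q$ the *excess* of the solution.

REMARK. Capacity alone does not bound the number of customers on a tour, as Property P3 of Federgruen and van Ryzin requires. Our theorems also hold, with the same proofs, if tours are closed loops that need not visit the depot and serve at most $Q(Z-1)$ customers each.

### 1.2. Patterns and Examples

A *pattern* $\theta$ consists of $Q$ strictly increasing sequences of zones, all with the same first zone and the same, higher, last zone. Each sequence describes the trips made in one seat. Let $A^\theta$ be the vector whose $(a,b)$ component counts the steps from $a$ to $b$ in these sequences. There are finitely many patterns.

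Let $r_1\le\dots\le r_Q$ be the numbers of steps in the sequences. The *index* of $\theta$ is
$$
k(\theta)=\min_{2\le q\le Q}\frac{r_1+\dots+r_q+q-2}{q-1}. \tag{2}
$$
For $Q=2$, this is simply the number of trips in the pattern. In general,
$$
r_2+1\le k(\theta)\le r_1+r_2 . \tag{3}
$$

DEFINITION 1. The index $k(p)$ is the largest $k$ for which the following linear program is feasible:
$$
\sum_{\theta:\,k(\theta)\ge k}\lambda_\theta A^\theta=p,\qquad \lambda\ge0 . \tag{4}
$$

The patterns with $r_1=\dots=r_Q=1$ show that $k(p)\ge2$. We shall prove that the exponent of the optimal excess is $\frac12+\frac1{2k(p)}$.

EXAMPLE 1. THREE ZONES. For $Q=2$ and $Z=3$, the only patterns of index above 2 have $(A_{12},A_{23},A_{13})=(1,1,1)$, with index 3, or $(2,2,0)$, with index 4. This gives the exponents stated in the introduction. For general $Q$ and $p_{12}=p_{23}=\frac12$, formula (2) gives $k(p)=(3Q-2)/(Q-1)$.

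EXAMPLE 2. A UNIFORM MATRIX. Let $Q=2$, let $Z\ge3$, and let all $p_{ab}$ be equal. Averaging the patterns $\{(a,c),(a,b,c)\}$ over all $a<b<c$ shows that $k(p)\ge3$. A pattern has at most two trips crossing a given gap between zones. So $k(p)\ge4$ would imply that at most half of all trips cross any gap. However, a middle gap is crossed by $\lfloor Z^2/4\rfloor>\frac12\binom Z2$ classes. Thus $k(p)=3$, and the exponent is $2/3$.

The next result is proved in the Appendix.

PROPOSITION 1. *Let $Q\ge2$.* a) *The index $k(p)$ never lies strictly between 2 and 3.* b) *If $k\ge2$ is an integer and $Z\ge 2k-1$, then $k(p)=k$ on a nonempty open subset of the probability simplex.*

### 1.3. The Graph of a Pattern

The multigraph $H_\theta$ has a source and a sink joined by $Q$ internally disjoint paths, one for each sequence of $\theta$. Each vertex is associated with a zone and each edge with a class. By (3), $H_\theta$ is simple if and only if $k(\theta)>2$.

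A *copy* of $\theta$ assigns distinct customers of the appropriate classes to the edges. The *ends* at a vertex are the destinations of the customers on its incoming edges and the origins of those on its outgoing edges. The *mismatch* of the copy is the sum, over all vertices, of the diameter of the set of ends at that vertex.

For a set $F$ of edges of a graph $H$, let $e(F)$ be its size and $v(F)$ the number of vertices it touches. Then $j(F)=2e(F)-v(F)$ counts the coincidences of ends needed to assemble $F$. Define
$$
\beta(H)=\min\Big\{\frac{e(F)-1}{j(F)}:\ j(F)\ge1\Big\}.
$$
For simple graphs, this is a reparametrization of the 2-density used in random graph theory (see Rödl and Ruciński 1995).

LEMMA 1. $\beta(H_\theta)=1-1/k(\theta)$.

PROOF. If $F$ contains at most one of the $Q$ paths, then it is a forest, and $j(F)\le e(F)-1$. Suppose it contains exactly $q\ge2$ of them. Deleting $q-1$ suitable edges leaves a forest, so $j(F)\le e(F)+q-2$. Therefore
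$$
\frac{e(F)-1}{j(F)}\ge 1-\frac{q-1}{e(F)+q-2}\ge 1-\frac{q-1}{r_1+\dots+r_q+q-2}.
$$
Equality holds for the union of the $q$ shortest paths. □

## 2. Lower Bounds

### 2.1. Decomposition of a Solution

Every solution with little waste consists mostly of copies of patterns with small mismatch.

LEMMA 2. *Every solution of waste $W$ determines a family of disjoint copies of patterns that has total mismatch at most $QW$ and omits at most $2QZ^2W$ customers. The family depends only on the customers' classes and on the order of the stops.*

PROOF. Call a leg between two zones *ascending* or *descending* according as it goes to a higher or a lower zone. Call it *faulty* if it is descending with positive load, or ascending with load strictly between $0$ and $Q$. By (1), there are at most $ZW$ faulty legs.

Delete all legs that are empty or descending, and call the remaining pieces of the tours *sweeps*. A sweep visits zones in nondecreasing order. It picks up at most $Q$ customers in each zone, since no customer is delivered in its zone of origin. Call a sweep *clean* if it neither contains nor adjoins a faulty leg. At most $2ZW$ sweeps are not clean, and they pick up at most $2QZ^2W$ customers.

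A clean sweep starts and ends empty, and it is full on every ascending leg. Give each customer, on boarding, the lowest numbered free seat. The sweep makes exactly $Q$ pick-ups in its first zone and exactly $Q$ deliveries in its last. In an intermediate zone, each seat either keeps its occupant or sees one delivery followed by one pick-up. Thus the customers of the sweep form a copy of a pattern.

Consider a leg lying between the first and last stops that belong to one vertex of this copy. Its load is strictly between $0$ and $Q$, so its contribution to (1) is at least its length. Each leg arises in this way for at most $Q$ vertices. This proves the bound on the mismatch. □

### 2.2. A Lower Bound for the Optimal Solution

THEOREM 1. *For every $Q\ge2$ and every $p$, and all sufficiently large $n$,*
$$
E[c_n^*]-n\gamma\ \ge\ c_0\,n^{1/2+1/(2k(p))}.
$$

PROOF. Put $\beta=1-1/k(p)$ and $h=\epsilon n^{-\beta/2}$, with $0<\epsilon<1$ to be chosen. Call a pattern *low* if its index is at most $k(p)$. The vectors $A^\theta$ of the remaining patterns generate a closed cone, possibly $\{0\}$. By Definition 1, $p$ lies at some $l_1$ distance $\sigma>0$ from this cone.

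If $\theta$ is low, Lemma 1 provides an edge set $F$ of $H_\theta$ with $j(F)\ge1$ and $e(F)-1\le\beta j(F)$. Count the assignments of distinct customers to $F$ in which the ends at each vertex have diameter at most $h$. Since the customer density is bounded, their expected number is at most
$$
Cn^{e(F)}h^{2j(F)}\le C\epsilon^2n,
$$
with $C$ independent of $\epsilon$.

Now apply Lemma 2 to an optimal solution. Disjoint copies give distinct assignments, so the expected number of customers in copies of low patterns with mismatch at most $h$ is at most $C\epsilon^2n$. At most $CW/h$ customers are omitted or lie in copies with mismatch above $h$. The class counts of all other customers form a vector in the cone. The class counts of the whole sample are at expected distance $O(\sqrt n)$ from $np$. Therefore
$$
\sigma n\le C\sqrt n+C\epsilon^2n+C\,E[W]/h .
$$
For small $\epsilon$ and large $n$, this gives $E[W]\ge c_0n^{1-\beta/2}$. □

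### 2.3. A Lower Bound for Aggregation

DEFINITION 2. An *$I$-type heuristic* fixes a measurable partition of $[0,1]^4$ into at most $I$ types. The partition may depend on $n$ and $p$, but not on the sample. The heuristic produces its tours, as sequences of pick-ups and deliveries of numbered customers, from the list of customer types and possibly from independent random choices.

The math programming heuristic of Federgruen and van Ryzin has this form when the places reserved for a type are filled without consulting exact locations. The definition also allows types of any shape and exact solution of the aggregated problem.

THEOREM 2. *For every $Q\ge2$, $p$, $n$ and $I$, every $I$-type heuristic has excess at least $c_0nI^{-1/4}$. Some $I$-type heuristic always has cost at most $c_n^*+CnI^{-1/4}$.*

PROOF. After multiplying $I$ by at most $Z^2$, we may assume that the type determines the class. Condition on the random choices of the heuristic. The family in Lemma 2 is then a function of the list of types.

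Every vertex of a pattern has degree at least two. So if customer $i$ belongs to a copy, we can select, from the types alone, an end of another customer at the same vertex as $y_i$, and likewise for $z_i$. If the copy has mismatch at most $h$, then $y_i$ and $z_i$ are within distance $h$ of the selected ends.

Given all the types and the locations of all other customers, this event has probability at most $Ch^4/\pi_\tau$, where $\pi_\tau$ is the probability of the type $\tau$ of customer $i$. Its unconditional probability is thus at most $Ch^4I$. For $h\le1$, Lemma 2 gives
$$
n\le Cnh^4I+C\,E[W]/h .
$$
Taking $h$ to be a small multiple of $I^{-1/4}$ proves the lower bound.

For the upper bound, use a uniform grid of $\lfloor I^{1/4}\rfloor^4$ cubes, move each customer to the center of its cube, and solve the resulting instance optimally. The move changes the length of any solution by $O(nI^{-1/4})$. □

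## 3. The Assembly Problem with Discrete Locations

In this section and the next, $H$ is a fixed connected simple graph with $\rho\ge2$ edges, and $\beta$ satisfies
$$
\tfrac12<\beta<1,\qquad \beta\le\beta(H). \tag{5}
$$
Constants may depend on $H$ and $\beta$.

A *configuration* of size $m$ on $N$ cells has, for each edge $uv$ of $H$, a list of $m$ *trips*, called a *layer*. Each trip has an end at $u$ and an end at $v$, and each end is labeled by a cell. We require that all layers incident to a vertex $v$ have the same multiset of labels at $v$. This multiset is the *profile* at $v$, and $d_v(\xi)$ denotes the multiplicity of cell $\xi$ in it.

An *exact copy* consists of one trip from each layer, such that the labels agree at every vertex. Removing disjoint exact copies from a configuration leaves a configuration. A layer is *shuffled* if its two lists of labels are independent, uniformly random orderings of the two profiles.

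We use the following result of Kahn (1996).

*For every $\rho$ and $\epsilon>0$ there is $\zeta>0$ with this property. Suppose the edges of a $\rho$-uniform hypergraph have nonnegative weights of total $w$, each vertex lies in edges of total weight at most $1$, and each pair of distinct vertices lies in edges of total weight at most $\zeta$. Then the hypergraph has at least $(1-\epsilon)w$ disjoint edges.*

The next lemma permits arbitrary profiles and one layer that is not random.

LEMMA 3. *For every $\eta\in(0,1)$ and integer $\kappa\ge1$ there is $\Lambda\ge1$ such that the following holds when $N\le m^\beta/\Lambda$. Fix any profiles of size $m$ on $N$ cells. Fix one layer consistent with them in which no pair of labels occurs more than $\kappa$ times, and shuffle the other layers independently. Then, with probability at least $1-\exp(-\eta^2m/(32\rho))$, there are at least $(1-\eta)m$ disjoint exact copies.*

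PROOF. Let $f_0$ be the edge with the fixed layer. Regard each profile as a set of $m$ sites, each lying in a cell. A layer is then a bijection between two sets of sites, and the shuffled layers may be taken to be independent uniform bijections. Implied constants below do not depend on $\Lambda$, $m$ or $N$. Note that $m\ge\Lambda$.

Put $\Delta=\lceil\Lambda^{1/2}m^{1-\beta}\rceil$ and $L=m/\Delta$. At each vertex, form as many disjoint *blocks* of $\Delta$ sites as possible within each cell. There are at most $L$ blocks, and they omit at most $N\Delta\le2\Lambda^{-1/2}m$ sites. In this proof, a copy means an exact copy whose ends at each vertex lie in one block.

For a nonempty edge set $F$, define
$$
M_F=L^{v(F)}\big(\Delta^2/m\big)^{e(F)}=m^{e(F)}/L^{j(F)},
$$
and put $D=M_H/m$. If $e(F)=1$, then $M_F=m$. Moreover,
$$
M_F\ge\Lambda^{1/2}m\qquad\text{if } e(F)\ge2. \tag{6}
$$
For $j(F)\ge1$, this follows from $L\le\Lambda^{-1/2}m^\beta$ and (5). For $j(F)=0$, we have $M_F\ge m^2$.

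*Step 1: Counting copies.* Choose a trip of the fixed layer with both ends in blocks, and choose a block at every other vertex. Each shuffled layer has $\Delta^2/m$ trips between its two chosen blocks on average. Hence the number $X$ of copies satisfies
$$
\big(1-O(\Lambda^{-1/2})\big)mD\le E[X]\le mD. \tag{7}
$$

*Step 2: Counting overlapping pairs.* Condition on the presence of a given copy. We bound the expected number of copies that share with it precisely its trips in a nonempty set $F$ of layers.

The blocks at the vertices touched by $F$ are determined. Call the other vertices *free*. Each free vertex offers at most $L$ blocks. A shuffled layer outside $F$ has on average at most $\Delta^2/(m-1)$ further trips between any two blocks.

Suppose $f_0\notin F$. If $f_0$ has one free endpoint, there are at most $\Delta=L\cdot\Delta^2/m$ joint choices for its trip and the block at that endpoint. If it has two, there are at most $m=L^2\cdot\Delta^2/m$ joint choices. In these two cases, and also when $f_0\in F$, the expectation is at most
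$$
(1+O(1/m))\,M_H/M_F .
$$
If $f_0\notin F$ has no free endpoint, there are at most $\kappa$ choices for its trip. The bound is then $(1+O(1/m))\kappa M_H/M_{F\cup\{f_0\}}$. Since $H$ is simple, this case requires $e(F)\ge2$.

By (6) and (7), the expected number of ordered pairs of copies sharing at least two trips, identical pairs included, is $O(\Lambda^{-1/2})mD^2$. The expected number sharing just their trip in one specified layer is at most $(1+O(1/m))mD^2$.

Let $\deg(x)$ count the copies containing trip $x$, and let $\deg(x,x')$ count those containing both $x$ and $x'$. The degrees in each layer sum to $X$. Expanding the square and using (7), we obtain
$$
E\sum_x(\deg(x)-D)^2+E\sum_{x\ne x'}\deg(x,x')^2=O(\Lambda^{-1/2})\,mD^2. \tag{8}
$$

*Step 3: Packing.* Let $\epsilon=\eta/8$, and take $\zeta$ from Kahn's theorem. Discard every copy containing a trip with $\deg(x)>(1+\epsilon)D$ or a pair with $\deg(x,x')>\zeta D$. The number discarded is at most
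$$
\frac{1+\epsilon}{\epsilon^2D}\sum_x(\deg(x)-D)^2+\frac1{\zeta D}\sum_{x\neq x'}\deg(x,x')^2 .
$$
By (8), its expectation is $O(\Lambda^{-1/2})mD$.

Give each remaining copy the weight $1/((1+\epsilon)D)$, and apply Kahn's theorem to the hypergraph whose vertices are the trips. For large $\Lambda$, the maximum number $Y$ of disjoint copies satisfies
$$
E[Y]\ge\frac{1-\epsilon}{1+\epsilon}\big(1-O(\Lambda^{-1/2})\big)m\ge(1-\eta/2)m .
$$

A transposition in one bijection changes $Y$ by at most 2. Revealing the bijections one value at a time therefore gives a martingale with at most $\rho m$ increments, each bounded by 2 (Maurey 1979). Azuma's inequality yields $P\{Y\le E[Y]-x\}\le\exp(-x^2/(8\rho m))$. Take $x=\eta m/2$. □

## 4. The Assembly Problem with Continuous Distributions

Now give each edge of $H$ a set of $n$ trips, all of whose ends are independent uniform points of $[0,1]^2$. A copy consists of one trip for each edge. Its mismatch is again the sum, over the vertices, of the diameters of the sets of ends.

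### 4.1. Discretization Scheme

Choose constants in the following order.

- Let $\delta=(\beta-\frac12)/20$ and $\kappa=\lceil8/\delta\rceil$.
- Let $C_\kappa$ be the constant in the inequality of Rosenthal (1970): for independent $Y_i\ge0$, $E(\sum Y_i)^\kappa\le C_\kappa\big(\sum EY_i^\kappa+(\sum EY_i)^\kappa\big)$.
- Let $s\ge4$ be a power of 4 with $s^\delta\ge\rho$ and $C_\kappa s^5(2/s)^\kappa\le\frac12$.
- Let $\Lambda$ be given by Lemma 3 for $\kappa$ and $\eta=s^{-4}/2$.

Assume $n$ is large. Let $N_0$ be the largest power of 4 not exceeding $(n/2)^\beta/\Lambda$. Put $N_t=N_0s^{-5t}$, and let $T$ be the last $t$ with $N_t\ge n^{1/2+\delta}$. The *level-$t$ cells* are the $N_t$ squares of a uniform grid on $[0,1]^2$. These grids are nested. Define
$$
m_t=\lceil ns^{-4t}\rceil\quad(1\le t\le T+1),\qquad m_0=n-(\rho-1)\sum_{t=1}^T\rho^{t-1}m_t .
$$
Since $s^{5T}\le n^{1/2}$, we have $ns^{-4(T+1)}\ge n^{1/2}$ and $\rho^T\le n^\delta$. It follows that, for $0\le t\le T$,
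$$
\tfrac12ns^{-4t}\le m_t\le2ns^{-4t},\qquad N_t\le m_t^\beta/\Lambda,\qquad \eta m_t\le m_{t+1}\le m_t. \tag{9}
$$

The construction uses a $\rho$-ary tree of depth $T$. A node of depth $t$ holds a configuration of size $m_t$ on the level-$t$ cells. Each node other than the root inherits one layer from its parent. All other layers are *fresh*, meaning that their trips have been reserved for that node in advance. Each edge of $H$ has a fresh layer at $(\rho-1)\rho^{t-1}$ nodes of depth $t\ge1$, so the reservations use exactly its $n$ trips.

**Assembly Procedure**

1. At the root, let each profile contain each cell $\lfloor m_0/N_0\rfloor$ or $\lceil m_0/N_0\rceil$ times, for a total of $m_0$. Choose the cells with the larger multiplicity uniformly at random, independently for each vertex.
2. At a node whose profiles are known, label the ends of each fresh layer, separately at its two vertices. To do so, match the actual points to the cell centers of the profile at minimum total distance, choosing uniformly among optimal matchings. The distance from an end to its assigned center is its *displacement*.
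3. At a node of depth $t$, remove $m_t-m_{t+1}$ disjoint exact copies and output them. Use the lexicographically first such family, in terms of the positions of the trips in their lists. If there is none, the node *fails* and has no children.
4. If $t<T$ and the node has not failed, replace each remaining label by the level-$(t+1)$ cell containing it. Create one child for each edge of $H$. That child inherits the remaining layer of its edge, together with all the remaining profiles. Apply Steps 2–4 to each child.

### 4.2. Analysis of the Procedure

Given the history of a node's ancestors and its profiles, its fresh layers are independently shuffled. Indeed, each list of actual points in Step 2 is i.i.d. and independent of the other lists. Its list of labels is therefore exchangeable with a prescribed multiset, and so is a uniformly random ordering of that multiset.

Below, expectations concerning a node are taken over the event that the node is created.

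LEMMA 4. *At a node of depth $t$, conditionally on its creation, each profile $(d_v(\xi))_\xi$ is exchangeable over the cells. Moreover, uniformly in $t$,*
$$
E[d_v(\xi)^\kappa]\le C(m_t/N_t)^\kappa .
$$

PROOF. Call a random configuration *symmetric* if its law is unchanged when the cell labels are permuted, using a separate permutation at each vertex. The root is symmetric.

Both the failure of a node and the family chosen in Step 3 depend only on which labels are equal. Hence, given that a symmetric node does not fail, its remainder is symmetric. Coarsening preserves symmetry, since every permutation of the coarse cells is induced by a permutation of the fine cells. Replacing layers by independent shuffles of the profiles also preserves it. By induction, all nodes and all remainders are symmetric.

A multiplicity at a child is the sum of $s^5$ multiplicities of its parent's remainder. Given the multiset of the remainder's multiplicities, these are a sample without replacement, and their sum has mean $m_{t+1}/N_{t+1}$. Sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding 1963, Theorem 4). Also, the multiplicities of the remainder are at most those of the parent.

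Let $\Psi_t$ be the maximum of $E[d_v(\xi)^\kappa]/(m_t/N_t)^\kappa$ over all vertices and all nodes of depth $t$. By (9), $m_{t+1}/N_{t+1}\ge(s/2)m_t/N_t$. Rosenthal's inequality gives
$$
\Psi_{t+1}\le C_\kappa\big(s^5(2/s)^\kappa\Psi_t+1\big)\le\tfrac12\Psi_t+C_\kappa .
$$
Since $\Psi_0\le2^\kappa$, the sequence is bounded. □

LEMMA 5. *The probability that some node fails is $O(n^{-2})$.*

PROOF. Consider a node of depth $t$. By Lemma 4 and Markov's inequality, all its multiplicities are at most $n^{\delta/2}m_t/N_t$, except with probability $CN_tn^{-\kappa\delta/2}=O(n^{-3})$. When this holds, each level-$T$ cell contains at most a fraction
$$
n^{\delta/2}/N_T\le n^{-(1+\delta)/2}
$$
of each profile.

Fresh layers are shuffled. So the expected number of sets of $\kappa$ trips in a fresh layer that have the same pair of level-$T$ cells is then at most
$$
n^\kappa n^{-(1+\delta)(\kappa-1)}\le n^{-3}.
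$$
There are $O(n)$ nodes. Thus, except with probability $O(n^{-2})$, no fresh layer contains such a set.

Every inherited layer is a sublist of an earlier fresh layer, coarsened no further than level $T$. Outside the exceptional event, it therefore meets the condition on the fixed layer in Lemma 3. Whenever an inherited layer meets that condition, we may apply the lemma conditionally on the history of the node's ancestors. At the root, we condition on the profiles and on one layer instead. By (9), the conditional probability of failure is at most $\exp(-\eta^2m_t/(32\rho))$. Since $m_t\ge n^{1/2}$, a union bound completes the proof. □

LEMMA 6. *The expected total displacement of the fresh layers at a node of depth $t$ is at most $Cm_tN_t^{-1/2}\log n$.*

PROOF. Fix one list of points, to be matched to the profile at $v$. For a dyadic square $B$ of side $2^{-i}\ge N_t^{-1/2}$, let $X(B)$ and $d_v(B)$ count the points and the labels in $B$. Match as many as possible within the cells, then within squares of twice the side, and so on. This matching has cost at most
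$$
2m_tN_t^{-1/2}+C\sum_{i=1}^{\log_4N_t}2^{-i}\sum_{B\text{ of side }2^{-i}}|X(B)-d_v(B)| .
$$

Condition on the multiset of multiplicities, and put $S=\sum_\xi d_v(\xi)^2\ge m_t$. By exchangeability, $d_v(B)$ has mean $4^{-i}m_t$ and variance at most $4^{-i}S$. The same is true of $X(B)$. Each $i$ therefore contributes at most $C\sqrt S$ in expectation. Finally, Lemma 4 gives $E[S]\le Cm_t^2/N_t$. □

THEOREM 3. *Let $H$ be a connected simple graph with at least two edges, and let $\beta$ satisfy (5). Give each edge $n\geq 1$ trips with independent uniform ends in $[0,1]^2$. Then there is a family of disjoint copies with expected total mismatch $O(n^{1-\beta/2}\log n)$ that omits an expected $O(n^{(4-2\beta)/3})$ trips.*

PROOF. Use the output of the procedure. If $n$ is below a suitable constant, or if some node fails, use the empty family.

In a copy output at depth $t$, the centers originally assigned to the ends at a vertex all lie in one level-$t$ cell. The diameter of these ends is thus at most $2N_t^{-1/2}$ plus the sum of their displacements. Each end is assigned a center only once. By Lemma 6 and (9), the expected total mismatch is at most
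$$
C\log n\sum_{t=0}^T\rho^t\frac{m_t}{\sqrt{N_t}}\le\frac{Cn\log n}{\sqrt{N_0}}\sum_{t\ge0}\big(\rho s^{-3/2}\big)^t=O(n^{1-\beta/2}\log n).
$$

If no node fails, exactly $\rho^{T+1}m_{T+1}$ trips are omitted. By the definition of $T$,
$$
s^{-5(T+1)}<n^{1/2+\delta}/N_0=O(n^{-19\delta}).
$$
Hence $m_{T+1}=O(n^{1-15\delta})$, and $O(n^{1-14\delta})$ trips are omitted. This suffices, because $(4-2\beta)/3=1-\frac{40}{3}\delta$. By Lemma 5, failures add only $O(1)$ to the expectation. □

## 5. The Rate of Convergence

One obstacle remains before copies can be turned into tours. Several seats may change occupants in the same zone, and the vehicle must visit the corresponding points without backtracking. The following lemma, proved in the Appendix, arranges this.

A *placement* of $\theta$ assigns to each vertex $v$ of $H_\theta$ a square $S_v$ within its zone. We require that the squares can be listed so that every point of each is coordinatewise at most every point of the next.

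LEMMA 7. *Every pattern has a random placement, taking countably many values with probabilities $w_1,w_2,\dots$, such that $\sum_i\sqrt{w_i}<\infty$ and the following holds. For each edge $uv$ of class $(a,b)$, a uniform point of the random set $S_u\times S_v$ is uniform on $R_a\times R_b$.*

THEOREM 4. *In the corridor model of §1, fix any $Q\ge2$ and any $p$, and let $k=k(p)$. For all sufficiently large $n$,*
$$
c_0\,n^{1/2+1/(2k)}\ \le\ E[c_n^*]-n\gamma\ \le\ C\,n^{1/2+1/(2k)}\log n .
$$

PROOF. The lower bound is Theorem 1. For the upper bound, we serve the customers by closed loops. One vehicle can drive all of these loops while following a traveling salesman tour through the depot and their starting points. This adds $O(\sqrt n)$ to the length (Few 1955). Define the *surplus* of a loop as its length minus $2/Q$ times the sum of the $\ell_i$ of its customers. It suffices to bound the expected total surplus.

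We first use the familiar grouping of similar customers to serve any $u$ customers with total surplus $O(u^{3/4})$. While $u'\ge Q$ of them remain, divide $[0,1]^4$ into $\lfloor(u'/Q)^{1/4}\rfloor^4$ equal cubes. Some cube contains at least $Q$ customers. Picking up $Q$ of them, delivering them and returning gives a loop of surplus $O(u'^{-1/4})$. Serve the last customers singly, and sum these bounds.

*Case* 1: $k=2$. Apply this grouping to all $n$ customers.

*Case* 2: $k>2$. Put $\beta=1-1/k$ and $\alpha=1-\beta/2$, so that $\frac12<\alpha<\frac34$. Take a solution of (4). Every pattern it uses has a simple graph, which satisfies (5) by Lemma 1.

Split the weight of each pattern among its placements according to Lemma 7. This gives placed patterns $i=1,2,\dots$, with graphs $H_i$ and weights $\lambda_i$, such that $\sum_i\sqrt{\lambda_i}<\infty$. The distribution of a customer is
$$
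\sum_i\lambda_i\sum_{uv\in H_i}\mathrm{Uniform}(S_{i,u}\times S_{i,v}).
$$
We may therefore generate each customer by choosing a pair $(i,uv)$ with probability $\lambda_i$, and then a uniform point of $S_{i,u}\times S_{i,v}$.

Let $n_i$ be the smallest number of customers received by an edge of $H_i$. Keep the first $n_i$ customers on each edge, and set the others aside. The counts are binomial with the same mean $n\lambda_i$. So $E[n_i]\le n\lambda_i$, and the expected number set aside is $O(\sqrt{n\lambda_i})$.

Condition on the chosen pairs, enlarge each square to the unit square, and apply Theorem 3 to each $i$ with $n_i\ge1$. Only finitely many graphs occur, so the constants are uniform. Both $\alpha$ and $4\alpha/3=(4-2\beta)/3$ lie in $[\frac12,1]$. By Jensen's inequality, the expected total mismatch is at most
$$
C\log n\sum_i(n\lambda_i)^\alpha=O(n^\alpha\log n).
$$
The total number $U$ of customers omitted or set aside satisfies
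$$
E[U]\le C\sum_i\Big(\sqrt{n\lambda_i}+(n\lambda_i)^{4\alpha/3}\Big)=O(n^{4\alpha/3}).
$$
Grouping serves them with expected surplus $O(E[U^{3/4}])=O(n^\alpha)$.

It remains to serve a copy with mismatch $x$. Visit its vertices in the order of their squares, making deliveries before pick-ups at each vertex, and then return to the starting point. Each path of the pattern occupies one seat, so the loop is feasible.

Choose one end at each vertex. These points increase coordinatewise, from a point $y$ at the source to a point $z$ at the sink. Since distances are Manhattan, the loop has length at most $2\|z-y\|+Cx$. By the triangle inequality, the trips on each of the $Q$ paths have total length at least $\|z-y\|-x$. The surplus of the loop is thus $O(x)$. Summing over the copies completes the proof. □

Combining Theorems 2 and 4 shows how fine an aggregation must be.

COROLLARY 1. *In the setting of Theorem 4, suppose an $I$-type heuristic has excess within a constant factor of the optimal excess. Then $I=\Omega(n^{2-2/k}/\log^4n)$. Conversely, $I=O(n^{2-2/k})$ types suffice, if running time is unrestricted.*

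By Proposition 1, either $k=2$ or $k\ge3$. In the first case, grouping similar customers already gives an excess of the optimal order $n^{3/4}$. In the second, attaining the optimal order takes $\Omega(n^{4/3}/\log^4n)$ types, which is more types than there are customers.

## Appendix

PROOF OF PROPOSITION 1. By (3), a pattern has index 2 if $r_2=1$, and index at least 3 otherwise. This proves a).

For b), let $\theta$ consist of the sequence $(1,k)$ and $Q-1$ copies of $(1,2,\dots,k)$. By (3), $k(\theta)=k$. Let $p^0$ be the probability vector proportional to $A^\theta$. Any representation of $p^0$ uses only the first $k$ zones and includes a pattern containing the step $(1,k)$. That pattern has $r_1=1$ and $r_2\le k-1$. Hence $k(p^0)=k$.

Let $\mathcal C$ be the cone generated by the patterns of index at least $k$. The cone generated by the patterns of larger index is closed and does not contain $p^0$. So $k(p)=k$ for all $p\in\mathcal C$ near $p^0$. As $\mathcal C$ is convex and contains $p^0$, it suffices to show that $\mathcal C$ has full dimension.

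Suppose $(f_{ab})$ is orthogonal to $\mathcal C$, and put $g_b=\sum_{a<b}f_{a,a+1}$. If $b-a\ge k-1$, then $Q$ copies of $(a,a+1,\dots,b)$ form a pattern of index at least $k$, so $g_a=g_b$. In particular, $g_Z=g_1=0$. Since $Z\ge2k-1$, every zone is at least $k-1$ steps from zone 1 or from zone $Z$. Thus $g=0$, and all $f_{a,a+1}$ vanish.

Finally, for any $a<b$, combine the sequence $(1,\dots,a,b,\dots,Z)$ with $Q-1$ copies of $(1,\dots,Z)$. This pattern has index at least $k$, so $f_{ab}=0$. □

PROOF OF LEMMA 7. We place the vertices of different zones independently. Squares in different zones are automatically ordered, and the endpoints of an edge lie in different zones. Also, the sum of the square roots of the probabilities is multiplicative over independent choices. It therefore suffices to treat one zone containing $q$ vertices, where $1\le q\le Q$.

Divide the zone into a $g\times g$ grid, with $g=2Q^2$, and choose a grid square uniformly. Consider the diagonal of grid squares through it in the direction $(1,1)$. If this diagonal has at least $q$ squares, assign a uniformly random ordered choice of $q$ distinct ones to the vertices, and stop. Otherwise, repeat the procedure inside the chosen square.

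At most $q(q-1)\le Q^2$ squares lead to a repetition, so the procedure stops almost surely. The diagonals at which it can stop partition the zone up to a null set, and each is selected with probability proportional to its area. Given the diagonal, a uniform point of $S_v$ is uniform on that diagonal. It is therefore uniform on the zone.

There are at most $CQ^{2i}$ outcomes with exactly $i$ repetitions, each of probability at most $g^{-2i}$. The square roots of all the probabilities thus sum to at most $C\sum_i(Q^2/g)^i<\infty$. □
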